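\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Loc}{\mathcal{S}_{l_0}}
\newcommand{\hOm}{\widehat{\Omega}_1}

\begin{document}

\title{A Lower Bound for All Local Minimizers in\\ $l_0$ Sparse Inverse Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $l_0$ penalized log-likelihood has been proposed as a way to estimate inverse covariance matrices more sparsely, and with smaller Kullback-Leibler loss, than its $l_1$ counterpart. In this paper we show that no improvement in optimization or tuning can turn these advantages into a general guarantee. For $n$ samples and dimension $p$ of order at least $n^2$, we construct a Gaussian graphical model with unit variances and at most $3p$ edges on which the ranking is reversed. With high probability the $l_1$ estimator recovers the graph exactly and has loss $O(n^{-2/3})$ per variable. Every local minimizer of the $l_0$ objective, for every tuning parameter, misses a constant fraction of the edges, and every one with $O(p)$ non-zeros has loss at least of order $(n\log n)^{-1/2}$ per variable. This lower bound is attained up to logarithmic factors.
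\end{abstract}

\section{Introduction}

In a Gaussian graphical model with covariance $\Sigma$, the edges are the off-diagonal non-zeros of the precision matrix $\Omega=\Sigma^{-1}$ \cite{Dempster}. A sparse $\Omega$ is commonly estimated by minimizing a \textbf{P}enalized \textbf{L}og-\textbf{L}ikelihood (\textbf{PLL}). The $l_1$ penalty gives a convex problem \cite{BGd,FHT}, but it shrinks the entries that it keeps. The $l_0$ penalty does not.

Marjanovic and Hero \cite{MH} gave a \textbf{C}yclic \textbf{D}escent (\textbf{CD}) algorithm for the $l_0$-PLL problem. They proved that under two assumptions it converges to a local minimizer, and that the $l_1$ estimator is never such a minimizer. In their simulations with very sparse $\Omega$, the $l_0$ estimate was the sparser of the two and had the smaller \textbf{K}ullback-\textbf{L}eibler (\textbf{KL}) loss. On less sparse models with hubs the $l_1$ estimate was more accurate, and they suggested that the algorithm might be stopping at an inferior local minimizer. This raises a question about how far their approach can be pushed. If $\Omega$ is very sparse, is there always \emph{some} local minimizer that is about as sparse and about as accurate as the $l_1$ estimator?

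In this paper we show that the answer is no, by a polynomial factor. We construct a model with $O(p)$ edges such that, with high probability, every local minimizer $X$ of the $l_0$-PLL satisfies:
\begin{equation}
\frac{\KL(X)}{\KL(\hOm)}\cdot\frac{\|X\|_0}{\|\hOm\|_0}\ \geq\ \frac{c\,n^{1/6}}{\sqrt{\log n}}, \label{headline}
\end{equation}
where $\hOm$ is the $l_1$ estimator with tuning parameter $n^{-1/3}$. The bound applies even if $X$ is selected by an oracle that knows both $\Omega$ and the data.

Earlier comparisons mostly favor the non-convex penalty. In linear regression with orthogonal design, suitably tuned $l_0$ penalization never loses more than a constant factor in risk to $l_1$, while the reverse ratio is unbounded \cite{JLUFS}. Advantages of $l_1$ have been observed when the signal is weak \cite{HTT}. For any design, however, least squares on the true support gives a local minimizer of the $l_0$ objective with parametric prediction risk. The lower bound in \cite{ZWJ} exhibits one bad local minimizer of a penalized regression and does not exclude good ones. For precision matrices, \cite{Meinshausen,HLCH} give examples where $l_1$ fails, and \cite{LW} shows that non-convex penalties can dispense with the incoherence condition of \cite{RWRY}. We know of no earlier result that separates the $l_1$ estimator from all sparse $l_0$ local minimizers in the direction of (\ref{headline}).

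The closest work concerns existence of the \textbf{M}aximum-\textbf{L}ikelihood (\textbf{ML}) estimator on a given graph \cite{Buhl,Uhler,GS,BDGNST}. It does not exist if the graph has a clique with more than $n$ vertices \cite{Buhl}, and this is our starting point. How often it exists on the graph selected by $l_1$ has been studied numerically, see \cite{Bernstein}. Two obstacles lie between non-existence and a bound on the loss. First, the graph of a local minimizer depends on the data, and all large cliques in our model can be destroyed by deleting a vanishing fraction of its edges. Second, the effect of missing edges can be offset by adjusting other entries or by adding false edges. We overcome both with one covering lemma for matrices with sparse columns.

Section \ref{sec:notation} fixes notation and Section \ref{sec:problem} describes the local minimizers. The model is built in Section \ref{sec:model} and analyzed in Section \ref{sec:analysis}. Section \ref{sec:conclusion} concludes, and the proofs are in the appendices.

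\section{Notation} \label{sec:notation}

For $X=[x_{ij}]$, the number of non-zero entries is $\|X\|_0$, and $\|X\|_1=\sum_{ij}|x_{ij}|$ and $\|X\|_{\max}=\max_{ij}|x_{ij}|$. The operator, Frobenius and nuclear norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$. The entrywise product is $\circ$ and the block diagonal sum is $\oplus$. We write $e_i$ for a coordinate vector, $\one$ for the all-ones vector, $J=\one\one^T$, and $\Pi_V$ for the orthogonal projection on a subspace $V$. A vector is $d$-sparse if it has at most $d$ non-zeros. The function $\sgn$ acts entrywise, with $\sgn(0)=0$. The letters $c$ and $C$, and the $O(\cdot)$ notation, stand for positive absolute constants that may change from line to line.

\section{The $l_0$ and $l_1$ Penalized Log-Likelihood Problems} \label{sec:problem}

Let $S=[s_{ij}]$ be the average of the outer products of $n$ independent $N(0,\Sigma)$ vectors in $\R^p$. For $X\succ0$ define:
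\[
\ell(X)=-\log\det X+\tr(SX),\qquad \KL(X)=-\log\det(\Sigma X)+\tr(\Sigma X)-p.
\]
The second quantity is the loss used in \cite{MH}. The $l_1$ estimator $\hOm(\mu)$ is the unique minimizer of $\ell(X)+\mu\|X\|_1$, and the $l_0$-PLL objective is:
\begin{equation}
\mathcal L(X)=\ell(X)+\lambda\|X\|_0,\qquad \lambda>0. \label{PLL}
\end{equation}
When $n<p$ this objective is unbounded below, so only local minimizers are available. For every $\lambda>0$ they form the same set:
\begin{equation}
\Loc=\left\{X\succ0:\ [X^{-1}]_{ij}=s_{ij}\ \text{ whenever } x_{ij}\neq0\right\}. \label{loc}
\end{equation}
Necessity follows by varying one non-zero entry, as in the proof of \cite[Theorem 1]{MH}. Conversely, a matrix in (\ref{loc}) minimizes the convex function $\ell$ on its own support. A small perturbation that changes the support must enlarge it, and so raises the penalty by at least $\lambda$. See \cite{Nikolova} for the analogue in regression.

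Every limit of the CD algorithm belongs to $\Loc$ \cite[Theorems 3 and 4]{MH}. So does every local minimizer of $\ell$ under a constraint on $\|X\|_0$ \cite{YTZ}, and every estimator that selects a graph and refits by ML \cite{ZRXB}.

\section{Model Construction} \label{sec:model}

\subsection{A Single Block}

Let $k$ be a large absolute integer, fixed in Lemma \ref{lem:gauss} and Proposition \ref{prop:zeros} below, and put:
\[
m=kn,\qquad q=\frac{m(m+1)}{2},\qquad \sigma^2=\frac1{1+8k}.
\]
A block has $q$ variables: $m$ \emph{hubs} $z_i$, and one \emph{leaf} $z_a$ for each pair $a=\{i,j\}$ of hubs, $i<j$. Given coefficients $\beta_a\in[1/16,1/8]$, let:
\begin{equation}
z_i=\sqrt{1-\sigma^2}\,f+\sigma g_i,\qquad z_a=\beta_a(z_i-z_j)+\sqrt{d_a}\,g_a,\qquad d_a=1-2\sigma^2\beta_a^2, \label{model}
\end{equation}
where $f$, $g_i$ and $g_a$ are independent standard normals. Thus the hubs share a common factor, each leaf is a noisy comparison of two hubs, and all variances equal $1$.

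The subscript $H$ denotes the hub submatrix, so $\Sigma_H=\sigma^2I+(1-\sigma^2)J$. Let $B$ have rows $b_a^T=\beta_a(e_i-e_j)^T$ and let $D=\diag(d_a)$. The precision matrix of the block is:
\begin{equation}
\begin{bmatrix}\Sigma_H^{-1}+B^TD^{-1}B&-B^TD^{-1}\\-D^{-1}B&D^{-1}\end{bmatrix}. \label{Omega}
\end{equation}
Its entry at the hub pair $a=\{i,j\}$ is:
\begin{equation}
\omega_{ij}=-\frac{\kappa}{\sigma^2}-\frac{\beta_a^2}{d_a}<-\frac1{256},\qquad \kappa=\frac{1-\sigma^2}{\sigma^2+m(1-\sigma^2)}. \label{omegaij}
\end{equation}
The graph is a clique on the hubs together with two edges at each leaf, so (\ref{Omega}) has at most $7q$ non-zeros.

\subsection{The Full Model}

Throughout we assume, for a sufficiently small absolute constant $c_*>0$, that:
\begin{equation}
q\leq p\leq\exp(c_*n^{1/3}). \label{range}
\end{equation}
In particular $n$ is large. The full model consists of $\lfloor p/q\rfloor$ independent copies of the block, padded to dimension $p$ with independent standard normals. Then $\Sigma$ is a correlation matrix, the graph has at most $3p$ edges, and $\|\Omega\|_0\leq7p$.

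\section{Performance Analysis} \label{sec:analysis}

We first show that the $l_1$ estimator succeeds on this model, although the hubs have degree larger than $n$.

\begin{theorem} \label{thm:l1}
For any coefficients $\beta_a\in[1/16,1/8]$, with probability at least $1-C/p$ the estimator $\hOm=\hOm(n^{-1/3})$ satisfies:
\[
\sgn(\hOm)=\sgn(\Omega)\qquad\text{and}\qquad \KL(\hOm)\leq C\,p\,n^{-2/3}.
\]
\end{theorem}

\textit{Proof.} See Appendix B.

\medskip
The main result is the following lower bound.

\begin{theorem} \label{thm:l0}
There are non-random coefficients $\beta_a\in[1/16,1/8]$ for which, with probability at least $1-C/p$, every $X\in\Loc$ has both of the following properties:
\begin{itemize}
\item[(a)] $x_{ij}=0$ for at least $cp$ edges $\{i,j\}$ of the true graph;
\item[(b)] $\displaystyle \KL(X)\geq\frac{c\,p}{\sqrt{n\log n}}\cdot\frac{p}{\|X\|_0}$.
\end{itemize}
\end{theorem}

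\textit{Proof.} See Appendix B.

\medskip
Since $\|\hOm\|_0\leq7p$ on the event in Theorem \ref{thm:l1}, the two theorems combine as follows.

\begin{corollary}
In the model of Theorem \ref{thm:l0}, with probability at least $1-C/p$, inequality (\ref{headline}) holds for every local minimizer of (\ref{PLL}) and every $\lambda>0$. In particular, however it is initialized and tuned, the CD algorithm either fails to converge or converges to a matrix that satisfies (\ref{headline}) and misses a constant fraction of the true edges.
\end{corollary}

For sparse local minimizers, the power of $n$ in Theorem \ref{thm:l0}(b) is the right one for this model.

\begin{theorem} \label{thm:sharp}
For any coefficients $\beta_a\in[1/16,1/8]$, with probability at least $1-C/p$ there is an $X\in\Loc$ with $\|X\|_0\leq7p$ and:
\[
\KL(X)\leq C\,p\,\frac{(\log p)^{3/2}}{\sqrt n}.
\]
\end{theorem}

\textit{Proof.} See Appendix B.

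\begin{remark}
Take $p=q$. Up to logarithms, the best local minimizer with at most $7p$ non-zeros then has loss of order $p^{3/4}$, while the $l_1$ estimator has loss $O(p^{2/3})$. The cause is the difference in optimality conditions that underlies \cite[Theorem 1]{MH}. The inverse of a local minimizer must agree with the singular matrix $S_H$ on every hub edge that it keeps. The hub submatrix of $\hOm^{-1}$ is $S_H+2\mu I-\mu J$, which is positive definite here. It is the shrinkage that lets the $l_1$ estimator keep all the edges.
\end{remark}

\begin{remark}
Part (b) of Theorem \ref{thm:l0} does not follow from part (a) alone. Suppose that all $\beta_a$ are equal, that $m$ is even, and that $v\in\{\pm1\}^m$ is balanced. Adding $|\omega_{12}|vv^T$ to $\Omega_H$ cancels about half of the hub edges, at a loss of only $O(n)$ per block. The coefficients must be chosen so that no cheap cancellation of this kind exists.
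\end{remark}

\begin{remark}
The obstruction used here requires $p$ to be at least of order $n^2$. If $p\leq n^2/6$, a graph with at most $3p$ edges has no subgraph of minimum degree $n$. The ML estimator on that graph then exists almost surely \cite{GS}, and it lies in $\Loc$. Our results therefore do not conflict with the simulations in \cite{MH}, where $n$ and $p$ are comparable.
\end{remark}

The proof of Theorem \ref{thm:l0} rests on Lemma \ref{lem:cover}, which approximates the column space of any matrix with sparse columns by a member of a small, fixed family of subspaces. A union bound over this family and the Gaussian data gives Proposition \ref{prop:zeros}, which shows that every local minimizer drops at least $n^2/2$ hub edges in each block. A second union bound, now over random coefficients $\beta_a$, gives Proposition \ref{prop:loss}, which shows that no sparse matrix can drop that many hub edges cheaply.

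\section{Conclusion} \label{sec:conclusion}

We have constructed a sparse Gaussian graphical model on which every local minimizer of the $l_0$-PLL is polynomially worse than the $l_1$ estimator in KL loss or in sparsity, and misses a constant fraction of a graph that the $l_1$ estimator recovers exactly. The limitation belongs to the objective, so a better algorithm cannot remove it.

The model has hubs of large degree and a growing condition number, and we make no claim about well-conditioned models. The bound on the loss weakens as $\|X\|_0$ grows, which leaves open whether a much denser local minimizer can be accurate. Objectives that combine $l_0$ selection with a ridge term or a bound on the entries \cite{BLP,BCM} are not covered, and the example gives a statistical reason for including such terms.

\section*{Appendix A}

We collect some standard facts. In both appendices, except where the blocks are assembled, $\Sigma$, $\Omega$, $S$, $\ell$ and $\KL$ refer to a single block of size $q$.

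For $K\succ0$, a matrix $\widehat B$ with rows $\widehat b_a^T$, and $\widehat D=\diag(\widehat d_a)\succ0$, the following matrices are positive definite and inverse to each other:
\begin{equation}
X=\begin{bmatrix}K+\widehat B^T\widehat D^{-1}\widehat B&-\widehat B^T\widehat D^{-1}\\-\widehat D^{-1}\widehat B&\widehat D^{-1}\end{bmatrix},\qquad
Y=\begin{bmatrix}K^{-1}&K^{-1}\widehat B^T\\\widehat BK^{-1}&\widehat BK^{-1}\widehat B^T+\widehat D\end{bmatrix}. \label{factor}
\end{equation}
The loss of this $X$ splits into non-negative terms:
\begin{align}
\KL(X)={}&\big\{\tr(\Sigma_HK)-\log\det(\Sigma_HK)-m\big\}\nonumber\\
&+\sum_a\left\{\log\frac{\widehat d_a}{d_a}+\frac{d_a+(\widehat b_a-b_a)^T\Sigma_H(\widehat b_a-b_a)}{\widehat d_a}-1\right\}. \label{chain}
\end{align}

For a matrix $U$ with singular values $\varsigma_i$, and $s>0$, define:
\[
\Phi_s(U)=\log\det(I+UU^T/s^2)=\sum_i\log(1+\varsigma_i^2/s^2).
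\]
It is non-increasing in $s$, and it does not increase when $U$ is multiplied on either side by a matrix of operator norm at most $1$. Also:
\begin{equation}
\int_0^\infty\Phi_s(U)\,ds=\pi\|U\|_*. \label{integral}
\end{equation}

We use four concentration inequalities.
\begin{itemize}
\item[(F1)] By Bernstein's inequality and (\ref{range}), the full model satisfies $\|S-\Sigma\|_{\max}\leq\delta:=C\sqrt{(\log p)/n}$ with probability at least $1-1/p$.
\item[(F2)] An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/(2L^2)}$. A function of a uniform element of $SO(N)$ that is $L$-Lipschitz in Frobenius norm deviates from its mean by $t$ with probability at most $2e^{-cNt^2/L^2}$ \cite[Section 5.2]{HDP}.
\item[(F3)] If an $N\times r$ matrix has independent rows $w^T$ with $\mathbb Eww^T=I$ and sub-Gaussian norm $O(1)$, its smallest singular value is at least $\sqrt N-C\sqrt r-t$ with probability at least $1-2e^{-ct^2}$ \cite[Theorem 5.39]{Vershynin}.
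\item[(F4)] Let $A$ be a symmetric $m\times m$ matrix with zero diagonal. Let $M$ be symmetric with independent Bernoulli$(\alpha)$ entries above the diagonal, where $\alpha m\geq\log p$. By the matrix Bernstein inequality \cite[Section 5.4]{HDP}, $\|A\circ M-\alpha A\|\leq C\|A\|_{\max}\sqrt{\alpha m\log p}$ with probability at least $1-p^{-2}$.
\end{itemize}
By (\ref{range}), an event that fails with probability at most $Ce^{-cn}$ in each block holds in all blocks with probability at least $1-1/p$.

\section*{Appendix B}

\noindent\textbf{Proof of Theorem \ref{thm:l1}:} We construct a matrix with the true signs and check the optimality conditions, as in the witness method of \cite{RWRY}. Let $\mu=n^{-1/3}$ and work on the event (F1). By taking $c_*$ small we make $\delta/\mu$ and $\mu$ smaller than any given absolute constant. In one block put:
\[
T=S+\mu\sgn(\Omega),\qquad\text{so that}\qquad T_H=S_H+2\mu I-\mu J.
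\]

\textit{Step 1: $T_H\succeq\mu I$.} We have $S_H=ZZ^T/n$ with:
\begin{equation}
Z=\sqrt{1-\sigma^2}\,\one f^T+\sigma G, \label{data}
\end{equation}
where now $f\in\R^n$ and $G\in\R^{m\times n}$ are independent standard Gaussian. Let $\bar f=f/\|f\|$. With probability $1-Ce^{-cn}$ we have $\|f\|^2\geq n/2$ and $\|G\bar f\|^2\leq2m$. Since $\sqrt{1-\sigma^2}\|f\|\one=Z\bar f-\sigma G\bar f$, every $x\in\R^m$ then satisfies:
\[
\tfrac12(1-\sigma^2)n(\one^Tx)^2\leq2n\,x^TS_Hx+4\sigma^2m\|x\|^2.
\]
By the choice of $\sigma$ this gives $J\preceq8S_H+I$. Hence $T_H\succeq\mu I$, because $\mu\leq1/8$. Put $K=T_H^{-1}$.

\textit{Step 2: $K$ has small off-diagonal entries.} Let $O$ be a uniform rotation of $\R^m$ fixing $\one$, independent of the data. Such rotations form a copy of $SO(m-1)$. The matrix $OT_HO^T$ has the same law and the same eigenvalues as $T_H$. Condition on $T_H\succeq\mu I$. The mean of $OKO^T$ over $O$ is a combination of $I$ and $J$ of norm at most $1/\mu$, so its off-diagonal entries are at most $2/(m\mu)$ in magnitude. Each entry of $OKO^T$ is a $(2/\mu)$-Lipschitz function of $O$. By (F2), for $i\neq j$:
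\[
\mathbb P\left(T_H\succeq\mu I,\ |[K]_{ij}|>10^{-3}\right)\leq2e^{-cm\mu^2}\leq2e^{-cn^{1/3}}.
\]
There are at most $p$ hub pairs in all the blocks together. So, outside an event of probability $C/p$, all of them satisfy $|[K]_{ij}|\leq10^{-3}$.

\textit{Step 3: the candidate.} For a leaf $a=\{i,j\}$, let $\widehat b_a\in\R^m$ be supported on $\{i,j\}$ and solve:
\[
[T_H\widehat b_a]_i=t_{ai},\qquad[T_H\widehat b_a]_j=t_{aj}.
\]
Let $\widehat d_a=t_{aa}-\widehat b_a^TT_H\widehat b_a$, and define $X$ and $Y$ by (\ref{factor}). Then $Y=T$ on the support of $\Omega$. The other entries of $Y$ are $y_{al}=[T_H\widehat b_a]_l$ for hubs $l\notin a$, and $y_{aa'}=\widehat b_a^TT_H\widehat b_{a'}$ for leaves $a'\neq a$.

Each of $\widehat b_a$, $\widehat d_a$, $y_{al}$ and $y_{aa'}$ is a rational function of a bounded number of entries of $T$. The denominators are products of $2\times2$ principal minors of $T_H$, and these minors are at least $\sigma^2$ at $T=\Sigma$. These functions are therefore $O(1)$-Lipschitz in $\|\cdot\|_{\max}$ on a neighborhood of $\Sigma$ of fixed radius. In particular $\widehat b_a=b_a+O(\mu)$ and $\widehat d_a=d_a+O(\mu)$. So $X\succ0$, and its leaf rows have the correct signs. For a hub pair $a=\{i,j\}$:
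\[
x_{ij}=[K]_{ij}-\beta_a^2/d_a+O(\mu)\leq10^{-3}-1/256+O(\mu)<0.
\]
Thus $\sgn(X)=\sgn(\Omega)$.

\textit{Step 4: optimality.} First evaluate $y_{al}$ and $y_{aa'}$ at the noiseless point $T=\Sigma+\mu\sgn(\Omega)$. There $T_H(e_i-e_j)=(\sigma^2+2\mu)(e_i-e_j)$ and $t_{ai}=-t_{aj}=\beta_a\sigma^2-\mu$. Hence:
\[
\widehat b_a=\gamma_a(e_i-e_j),\qquad\gamma_a=\frac{\beta_a\sigma^2-\mu}{\sigma^2+2\mu}\in[0,1/8].
\]
It follows that $y_{al}=0=[\Sigma]_{al}$ and, for $a'=\{i',j'\}$:
\[
y_{aa'}=\gamma_a\gamma_{a'}(\sigma^2+2\mu)\,(e_i-e_j)^T(e_{i'}-e_{j'}).
\]
At $\mu=0$ this equals $[\Sigma]_{aa'}$. Its derivative in $\mu$ has magnitude at most $\gamma_a+\gamma_{a'}+2\gamma_a\gamma_{a'}<1/3$. Returning to the actual $T$ by the Lipschitz property, every entry of $Y-S$ off the support is at most $\mu/3+C\delta<\mu$ in magnitude.

Now take the block diagonal sum of these candidates, with $1/(s_{ii}+\mu)$ for each padding variable. Between blocks, $|y_{ij}-s_{ij}|=|s_{ij}|\leq\delta<\mu$. So $(X^{-1}-S)/\mu$ is a subgradient of $\|\cdot\|_1$ at $X$, and $X=\hOm$.

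\textit{Step 5: the loss.} In (\ref{chain}) each leaf term is $O(\mu^2)$. For the hub term, $\tr(\Sigma_HK)\leq m/\mu$ and $-\log\det(\Sigma_HK)\leq\tr(\Sigma_H^{-1}T_H)\leq Cm$. A block therefore contributes at most $C(m/\mu+q\mu^2)\leq Cqn^{-2/3}$, and each padding variable contributes $O(\mu^2)$. \qed

\medskip
The proof of Theorem \ref{thm:l0} requires three lemmas and two propositions. The first lemma combines adaptive column selection, as in \cite{DRVW}, with a log-determinant potential of the kind used in \cite{APS}. Each net is taken in the current metric, so its size does not depend on the conditioning of the selected columns.

\begin{lemma} \label{lem:cover}
Let $1\leq d\leq N$ be integers. For each $r\geq0$ there is a family $\mathcal V_r$ of at most $(9eN/d)^{dr}$ subspaces of $\R^N$, each of dimension at most $r$, with the following property. For every $s>0$ and every matrix $U$ with $N$ rows and $d$-sparse columns, there are $r\leq5\Phi_s(U)$ and $V\in\mathcal V_r$ such that:
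\[
\|(I-\Pi_V)U\|_F^2\leq4s^2\Phi_s(U).
\]
\end{lemma}

\textit{Proof.} For $\Gamma\succ0$ write $|u|_\Gamma=(u^T\Gamma^{-1}u)^{1/2}$. Among the $d$-sparse vectors with $|u|_\Gamma=1$, fix a $1/4$-net $\mathcal N(\Gamma)$ for this norm, of size at most $\binom Nd9^d\leq(9eN/d)^d$. Consider all sequences with:
\[
\Gamma_0=I,\qquad v_t\in\mathcal N(\Gamma_{t-1}),\qquad\Gamma_t=\Gamma_{t-1}+v_tv_t^T,
\]
and let $\mathcal V_r$ consist of the spans of $v_1,\dots,v_r$. This family does not depend on $U$ or $s$.

Given $U$ and $s$, put $A=UU^T/s^2$ and $\Psi(\Gamma)=\log\det(\Gamma+A)-\log\det\Gamma\geq0$, so that $\Psi(I)=\Phi_s(U)$. Start from $\Gamma=I$. If a column $u$ of $U$ has $|u|_{\Gamma+A}<|u|_\Gamma/2$, choose $v\in\mathcal N(\Gamma)$ within $1/4$ of $u/|u|_\Gamma$ and add $vv^T$ to $\Gamma$. Since $|\cdot|_{\Gamma+A}\leq|\cdot|_\Gamma$, we have $|v|_{\Gamma+A}\leq3/4$. The change in $\Psi$ is therefore:
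\[
\log(1+|v|_{\Gamma+A}^2)-\log2\leq\log(25/32)<-1/5.
\]
So the process stops after $r\leq5\Phi_s(U)$ steps, with a span $V\in\mathcal V_r$. The final $\Gamma$ acts as the identity on $V^\perp$, which gives $\Gamma^{-1}\succeq I-\Pi_V$. Summing the stopping condition over the columns:
\[
s^{-2}\|(I-\Pi_V)U\|_F^2\leq\tr(\Gamma^{-1}A)\leq4\tr((\Gamma+A)^{-1}A)\leq4\tr((I+A)^{-1}A)\leq4\Phi_s(U).
\]
The last step uses $x/(1+x)\leq\log(1+x)$. \qed

\begin{lemma} \label{lem:gauss}
Let $k$ be large enough and let $G\in\R^{m\times n}$ be standard Gaussian. With probability at least $1-Ce^{-cn}$, every matrix $\Delta$ with $m$ rows and $n$-sparse columns satisfies:
\[
\|G^T\Delta\|_*\leq\tfrac1{16}\sqrt m\,\|\Delta\|_*.
\]
\end{lemma}

\textit{Proof.} Put $\eta=1/2000$ and take $k$ so large that $\log(9ek)\leq\eta^2k/16$. Then also $\sqrt n\leq\eta\sqrt m/2$. Apply Lemma \ref{lem:cover} with $N=m$ and $d=n$.

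For a fixed subspace $V$ of dimension at most $h$, the function $\|G^T\Pi_V\|_F$ is $1$-Lipschitz in $G$ and has mean at most $\sqrt{nh}$. By (F2) it exceeds $\eta\sqrt{mh}$ with probability at most $e^{-\eta^2mh/8}$. There are at most $(h+1)e^{\eta^2mh/16}$ pairs $V\in\mathcal V_r$, $V'\in\mathcal V_{r'}$ with $r+r'=h$. Summing over $h\geq1$, with probability $1-Ce^{-cn}$ all such pairs satisfy:
\begin{equation}
\|G^T\Pi_{V+V'}\|_F\leq\eta\sqrt{m(r+r')}. \label{pairs}
\end{equation}

Given $\Delta$, for $j\in\mathbb Z$ let $\phi_j=\Phi_{2^j}(\Delta)$, and let $\Pi_j$ project on the subspace $V_j$ given by Lemma \ref{lem:cover} at $s=2^j$. For large $j$ we have $\phi_j<1/5$, so $\Pi_j=0$. As $j\to-\infty$ we have $4^j\phi_j\to0$, so $\Pi_j\Delta\to\Delta$. Hence $\Delta=\sum_j\Delta_j$, where $\Delta_j=(\Pi_j-\Pi_{j+1})\Delta$. The columns of $\Delta_j$ lie in $V_j+V_{j+1}$, and $\|\Delta_j\|_F\leq6\cdot2^j\sqrt{\phi_j}$ because $\phi_{j+1}\leq\phi_j$. By (\ref{pairs}):
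\[
\|G^T\Delta_j\|_*\leq\|G^T\Pi_{V_j+V_{j+1}}\|_F\|\Delta_j\|_F\leq6\sqrt{10}\,\eta\sqrt m\,2^j\phi_j.
\]
Monotonicity and (\ref{integral}) give $\sum_j2^j\phi_j\leq2\pi\|\Delta\|_*$. Since $12\sqrt{10}\,\pi\eta<1/16$, the lemma follows. \qed

\medskip
The next proof is a null space argument of the kind used in matrix completion. The deterministic guarantees in \cite{CJSC} tolerate only $O(m/n)$ erasures per column at rank $n$. We need $n$ erasures per column, and Lemma \ref{lem:gauss} supplies this.

\begin{proposition} \label{prop:zeros}
Let $k$ be large enough. With probability at least $1-Ce^{-cn}$, every $m\times m$ matrix $Y\succ0$ with the same diagonal as $S_H$ differs from $S_H$ on at least $n^2/2$ pairs $i<j$.
\end{proposition}

\textit{Proof.} Let $W=[\one\ \ G]$, with $G$ from (\ref{data}), and let $W_A$ consist of the rows of $W$ in a set $A$. At most $(ek)^n$ sets have $|A|\geq m-n$. Apply (F3) to each of them with $t=\sqrt m/8$. For large $k$ we find that, with probability $1-Ce^{-cn}$, all these $W_A$ have smallest singular value at least $\sqrt m/2$. Assume this, the event in Lemma \ref{lem:gauss}, and $k\geq256$.

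Suppose that $Y-S_H$ has fewer than $n^2$ non-zeros. The set $A$ of its $n$-sparse columns then has $|A|\geq m-n$. Let $Y_A$ and $S_A$ be the principal submatrices on $A$, and put $\Delta=Y_A-S_A$. Let $P$ project on the column space of $W_A$, and let $P^\perp=I-P$. Sparsity of the columns gives $\|\one^T\Delta\|\leq\sqrt n\|\Delta\|_F\leq\sqrt m\|\Delta\|_*/16$. Together with Lemma \ref{lem:gauss}, applied to $\Delta$ padded with zero rows, this yields:
\[
\|P\Delta\|_*\leq\frac2{\sqrt m}\|W_A^T\Delta\|_*\leq\frac14\|\Delta\|_*.
\]
By (\ref{data}) we have $P^\perp S_A=0$, so $P^\perp\Delta P^\perp=P^\perp Y_AP^\perp\succeq0$. Since $\tr\Delta=0$:
\[
\|P^\perp\Delta P^\perp\|_*=\tr(P^\perp\Delta)=-\tr(P\Delta)\leq\|P\Delta\|_*.
\]
The decomposition $\Delta=P\Delta+P^\perp\Delta P+P^\perp\Delta P^\perp$ now gives $\|\Delta\|_*\leq3\|P\Delta\|_*\leq\frac34\|\Delta\|_*$. So $S_A=Y_A\succ0$. This is impossible, because $S_A$ has rank at most $n<|A|$. \qed

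\medskip
We now choose the coefficients, by a counting argument in the spirit of matrix rigidity \cite{Valiant}. Let $Q$ be the $q\times m$ matrix whose row is $e_i^T$ for hub $i$ and $-(e_i-e_j)^T$ for leaf $\{i,j\}$. Put $\epsilon=1/(2k^2)$, so that $\epsilon m^2=n^2/2$.

\begin{lemma} \label{lem:rigid}
There is an absolute constant $c_0>0$ such that the following holds for large $m$. Every bounded interval $\mathcal I$ of length $|\mathcal I|\geq\sigma^2/100$ contains numbers $w_{ij}$, $1\leq i<j\leq m$, with this property. If $\nu\in\{1,\dots,m^2\}$ and $U$ is a symmetric $q\times q$ matrix with:
\begin{equation}
\|U\|_0\leq\nu m^2,\qquad\Phi_s(U)\leq\frac{\tau_\nu}s\ \text{ for all }s\geq1,\qquad\text{where }\ \tau_\nu=\frac{c_0m^{3/2}}{\nu\sqrt{\log m}}, \label{class}
\end{equation}
then $[Q^TUQ]_{ij}=w_{ij}$ for fewer than $\epsilon m^2$ pairs $i<j$.
\end{lemma}

\textit{Proof.} We choose a small constant $\eta>0$ in Step 3, depending only on $\epsilon$ and $\sigma$, and then choose $c_0$ small in terms of $\eta$ and $\epsilon$.

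\textit{Step 1: reduction to sparse columns.} Let $d=\min\{q,\lceil8\nu m/\epsilon\rceil\}$. At most $\epsilon m/8$ columns of $U$ fail to be $d$-sparse. Set these columns and the corresponding rows to zero, which preserves (\ref{class}). Each row of $Q$ is $2$-sparse, so $Q^TUQ$ changes only in the rows and columns of at most $\epsilon m/4$ hubs, that is, on at most $\epsilon m^2/4$ pairs. Let $\mathcal U_\nu$ be the set of symmetric matrices that satisfy (\ref{class}) and have $d$-sparse columns. It suffices to exclude agreement on $3\epsilon m^2/4$ or more pairs for $U\in\mathcal U_\nu$.

\textit{Step 2: a net for $\mathcal U_\nu$.} Put $\rho=\eta m/\sqrt\nu\geq\eta$ and $s=\rho^2/\tau_\nu=\eta^2\sqrt{m\log m}/c_0\geq1$. By Lemma \ref{lem:cover} with $N=q$, each $U\in\mathcal U_\nu$ has a subspace $V\in\mathcal V_r$ with $\|(I-\Pi_V)U\|_F\leq2\rho$ and:
\[
r\leq r_0:=\frac{5\tau_\nu}s=\frac{5c_0^2m}{\eta^2\nu\log m}.
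\]
By symmetry $\|U-\Pi_VU\Pi_V\|_F\leq4\rho$. For $s'=\max\{1,\tau_\nu\}$ we have $\log(1+\|U\|_F^2/s'^2)\leq\Phi_{s'}(U)\leq1$, so $\|U\|_F\leq2s'\leq m^2$. For fixed $V$, the matrices $\Pi_VU\Pi_V$ thus lie in a ball of radius $m^2$ and dimension at most $r_0^2$. This ball has a $\rho$-net of size at most $(3m^2/\eta)^{r_0^2}$. Hence $\mathcal U_\nu$ is covered by Frobenius balls of radius $5\rho$, and the logarithm of their number is at most:
\[
\log(r_0+1)+r_0d\log(9eq)+r_0^2\log(3m^2/\eta)\leq\frac{Cc_0^2}{\eta^2\epsilon}m^2+o(m^2)\leq m^2.
\]
These bounds are uniform in $\nu$. Pick one member of $\mathcal U_\nu$ from each ball that meets it. We obtain a $10\rho$-net $\mathcal U_\nu^0\subseteq\mathcal U_\nu$ with at most $e^{m^2}$ elements.

\textit{Step 3: random weights.} Let $U^0\in\mathcal U_\nu^0$ be within $10\rho$ of $U\in\mathcal U_\nu$. The difference has at most $2\nu m^2$ non-zeros, so:
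\[
\|Q^T(U-U^0)Q\|_1\leq4\|U-U^0\|_1\leq4\sqrt{2\nu}\,m\cdot10\rho\leq60\eta m^2.
\]
At most $\epsilon m^2/4$ entries of $Q^T(U-U^0)Q$ can exceed $240\eta/\epsilon$ in magnitude. Therefore, if $Q^TUQ$ agrees with $w$ on $3\epsilon m^2/4$ pairs, then $Q^TU^0Q$ is within $240\eta/\epsilon$ of $w$ on at least $\epsilon m^2/2$ pairs.

Draw the $w_{ij}$ independently and uniformly from $\mathcal I$. For fixed $U^0$ the last event has probability at most:
\[
2^{m^2}\left(\frac{480\eta}{\epsilon|\mathcal I|}\right)^{\epsilon m^2/2}\leq e^{-2m^2},
\]
provided that $\eta$ is small enough. The nets do not depend on $w$. A union bound over $\nu$ and $U^0$ gives failure probability at most $m^2e^{-m^2}<1$. \qed

\begin{proposition} \label{prop:loss}
There are coefficients $\beta_a\in[1/16,1/8]$ such that every $q\times q$ matrix $X\succ0$ that vanishes on at least $n^2/2$ hub pairs satisfies:
\[
\KL(X)\,\|X\|_0\geq\frac{c\,q^2}{\sqrt{n\log n}}.
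\]
\end{proposition}

\textit{Proof.} By (\ref{omegaij}), as $\beta_a$ runs over $[1/16,1/8]$, the number $-\sigma^2\omega_{ij}$ runs over an interval $\mathcal I$ of length at least $3\sigma^2/256$. This interval is the same for all pairs. Choose the $\beta_a$ so that $-\sigma^2\omega_{ij}=w_{ij}$, with $w$ from Lemma \ref{lem:rigid}.

By (\ref{model}) we have $\Sigma=L\Lambda L^T$, where:
\[
L=\begin{bmatrix}I&0\\B&I\end{bmatrix},\qquad\Lambda=\Sigma_H\oplus D\succeq\sigma^2I.
\]
Define:
\[
R=L^T(X-\Omega)L,\qquad F=I\oplus\diag(\beta_a),\qquad U=\sigma^2FRF.
\]
We establish three properties of $U$.

(i) The first $m$ columns of $L^{-1}$ form the matrix $FQ$. Hence $Q^TUQ=\sigma^2(X-\Omega)_H$, which equals $w_{ij}$ wherever $x_{ij}=0$. This happens on at least $\epsilon m^2$ pairs. In particular $U\neq0$.

(ii) The rows of $L$ are $3$-sparse, and $\|\Omega\|_0\leq7q\leq7\|X\|_0$. So $\|U\|_0\leq9\|X-\Omega\|_0\leq72\|X\|_0$. The integer $\nu=\lceil\|U\|_0/m^2\rceil$ lies in $\{1,\dots,m^2\}$ and satisfies $\nu\leq73\|X\|_0/q$.

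(iii) Let $u_i>-1$ be the eigenvalues of $\Sigma X-I$. They are also the eigenvalues of the symmetric matrix $\Lambda^{1/2}R\Lambda^{1/2}$. Since $u-\log(1+u)\geq\frac14\min\{u^2,|u|\}$ for $u>-1$:
\[
\KL(X)=\sum_i\{u_i-\log(1+u_i)\}\geq\frac14\sum_i\min\{u_i^2,|u_i|\}.
\]
We have $\|\sigma F\Lambda^{-1/2}\|\leq1$, and $\log(1+y^2)\leq\min\{y^2,|y|\}$ for real $y$. So for $s\geq1$:
\[
\Phi_s(U)\leq\Phi_s(\Lambda^{1/2}R\Lambda^{1/2})\leq\frac1s\sum_i\min\{u_i^2,|u_i|\}\leq\frac{4\KL(X)}s.
\]

If $4\KL(X)\leq\tau_\nu$, then $U$ satisfies (\ref{class}), and (i) contradicts Lemma \ref{lem:rigid}. Hence $4\KL(X)>\tau_\nu$. By (ii), $\KL(X)\|X\|_0\geq c\,q\,m^{3/2}/\sqrt{\log m}$, and the claim follows from $m=kn$ and $q\leq m^2$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:l0}:} Use the coefficients of Proposition \ref{prop:loss} in each of the $h=\lfloor p/q\rfloor$ blocks, and note that $hq\geq p/2$. Assume that the event in Proposition \ref{prop:zeros} holds in every block.

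Let $X\in\Loc$, which need not be block diagonal, and let $Y=X^{-1}$. In each block the hub submatrix of $Y$ is positive definite, and by (\ref{loc}) it has the same diagonal as $S_H$. So $y_{ij}\neq s_{ij}$ on at least $n^2/2$ hub pairs, and (\ref{loc}) forces $x_{ij}=0$ on all of them. This gives $hn^2/2\geq cp$ missed edges and proves (a).

Let $X_t$ be the principal submatrix of $X$ on block $t$. Since $\Sigma$ is block diagonal, Fischer's determinant inequality gives $\KL(X)\geq\sum_t\KL(X_t)$. Also $\|X\|_0\geq\sum_t\|X_t\|_0$. By the Cauchy-Schwarz inequality and Proposition \ref{prop:loss}:
\[
\KL(X)\|X\|_0\geq\left(\sum_{t=1}^h\sqrt{\KL(X_t)\|X_t\|_0}\right)^2\geq\frac{c\,h^2q^2}{\sqrt{n\log n}}.
\]
Since $hq\geq p/2$, this proves (b). \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:sharp}:} We thin the hub clique at random, in the manner of \cite{AM}, and fit by ML. Work on the event (F1) and in one block, and let $E=S-\Sigma$. Keep each hub edge with probability $\alpha=c_1/(\log p)^2$, independently of the other edges and of the data. Keep all leaf edges and the diagonal. Let $M$ be the $0$-$1$ matrix of the entries kept. The constant $c_1$ is small, and $c_*$ in (\ref{range}) is small enough that $\alpha m\geq\log p$.

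\textit{Step 1: a comparison point.} Let $A$ be the off-diagonal part of $\Omega_H$, so that $\|A\|_{\max}\leq1$. By (F4):
\[
\|\alpha^{-1}A\circ M_H-A\|\leq\theta:=C\sqrt{m(\log p)/\alpha}.
\]
So $W=\alpha^{-1}A\circ M_H-A+\theta I$ satisfies $0\preceq W\preceq2\theta I$. The matrix $X^*=\Omega+(W\oplus0)$ is supported on $M$, and:
\begin{equation}
\ell(X^*)-\ell(\Omega)\leq\tr(S_HW)\leq4\theta m. \label{compare}
\end{equation}

\textit{Step 2: a lower bound on $\ell$.} Apply (F4) to the off-diagonal part of $E_H$. For $c_1$ small enough:
\[
\|E_H\circ M_H-\alpha E_H\|\leq\delta+C\delta\sqrt{\alpha m\log p}\leq\sigma^2/8.
\]
Since $\alpha E_H\succeq-\alpha\Sigma_H$ and $\Sigma_H\succeq\sigma^2I$, we get $E_H\circ M_H\succeq-\frac14\Sigma_H$.

Any $X\succ0$ supported on $M$ has a diagonal leaf submatrix, so it has the form (\ref{factor}). That is, $X=(K\oplus0)+\sum_av_av_a^T$, where $v_a$ is supported on leaf $a$ and its two hubs. On each such triple the submatrix of $\Sigma$ is at least $cI$. Hence $\sum_a\|v_av_a^T\|_1\leq C\tr(\Sigma X)$. The inequality $\log x\leq x/2$ and (\ref{chain}) give:
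\[
\tr(\Sigma X)\leq2\KL(X)+2q,\qquad\tr(\Sigma_HK)\leq2\KL(X)+2m.
\]
Using also $\tr(EX)=\tr((E\circ M)X)$ and $\|\Omega\|_1\leq Cq$, we obtain:
\begin{align}
\ell(X)-\ell(\Omega)&=\KL(X)+\tr(EX)-\tr(E\Omega)\nonumber\\
&\geq\KL(X)-\tfrac14\tr(\Sigma_HK)-C\delta\{\KL(X)+q\}\nonumber\\
&\geq\tfrac14\KL(X)-m-C\delta q. \label{coercive}
\end{align}

\textit{Step 3: the minimizer.} The sublevel sets of $\KL$ are compact subsets of the positive definite cone. So by (\ref{coercive}), $\ell$ has a minimizer $X$ among the matrices supported on $M$, and $X^{-1}=S$ on $M$. By (\ref{compare}) and (\ref{coercive}):
\[
\KL(X)\leq C(\theta m+m+\delta q)\leq C\,q\,(\log p)^{3/2}/\sqrt n.
\]
The events used hold in all blocks with probability at least $1-C/p$. Take the block diagonal sum of these minimizers, with $1/s_{ii}$ for each padding variable. The result lies in $\Loc$ by (\ref{loc}) and has at most $7p$ non-zeros. Each padding variable adds $O(\delta^2)$ to the loss, so the stated bound holds. \qed

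\end{document}
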